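# A Short Convergence Proof of the Hybrid Steepest Descent Method for Hierarchical Selection of Generalized Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuo, Kume, and Yamada select a variational generalized Nash equilibrium through a second game played over the equilibrium set. They derive the convergence of their algorithm from the Yamada–Ogura theorem on quasi-shrinking operators. We give a short direct proof of every assertion of their main theorem, using only textbook convex analysis. The proof examines one inequality along one subsequence, whose limit is shown to solve both levels at once. It needs no preliminary proof that the iterates approach the lower-level solution set, and no distinction of cases. The same argument dispenses with Lipschitz continuity at the upper level and with boundedness of the fixed point set.

## 1 Introduction

Nash's notion of equilibrium [13] describes a state of a game that no player wishes to leave alone. When the players also share constraints, the equilibria of most interest are those that solve a variational inequality [8]. We use the formulation of Matsuo, Kume, and Yamada [12].

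**Problem 1.1 (Lower-level variational generalized Nash equilibrium problem, v-GNEP).** Let $\mathcal H_1,\dots,\mathcal H_m,\mathcal G$ be finite-dimensional real Hilbert spaces, and let $\mathcal H:=\mathcal H_1\times\dots\times\mathcal H_m$. The data are:

- (a) a linear operator $L:\mathcal H\to\mathcal G$ and closed convex sets $C_i\subset\mathcal H_i$, $D\subset\mathcal G$, such that $\mathfrak C:=C\cap L^{-1}(D)\ne\varnothing$, where $C:=C_1\times\dots\times C_m$;
- (b) costs $f_i:\mathcal H\to\mathbb R$, each convex and differentiable in its $i$-th variable.

With $G:=(\nabla_1f_1,\dots,\nabla_mf_m)$, find a point of
$$\mathcal V:=\{x\in\mathfrak C\mid(\forall y\in\mathfrak C)\ \langle G(x),y-x\rangle\ge0\}.$$

The set $\mathcal V$ may contain many points. Benenati, Ananduta, and Grammatico [2] choose among them by minimizing one convex function with the hybrid steepest descent method. In [12], each player brings a selection criterion of their own.

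**Problem 1.2 (Upper-level v-GNEP [12]).** Let $\mathfrak f_i:\mathcal H\to\mathbb R$ be convex and differentiable in its $i$-th variable, and let $\mathfrak G:=(\nabla_1\mathfrak f_1,\dots,\nabla_m\mathfrak f_m)$. Find a point of
$$\mathcal V^{\langle u\rangle}:=\{x\in\mathcal V\mid(\forall y\in\mathcal V)\ \langle\mathfrak G(x),y-x\rangle\ge0\}.$$
As in [12], $\mathcal V$ is assumed closed and convex, and $\mathcal V^{\langle u\rangle}$ nonempty.

The main theorem of [12], Theorem 3.6 there, states that the hybrid steepest descent method, run with a projected forward-backward-forward operator, approaches $\mathcal V^{\langle u\rangle}$. Its proof combines Tseng's estimate [17], the rules for averaging and composing quasi-nonexpansive operators [19, Prop. 1], and a criterion for the quasi-shrinking property [6, Prop. 2.11]. These verify the hypotheses of a theorem of Yamada and Ogura [19, Thm. 5], which contains the convergence argument itself (see [14] for nonexpansive operators).

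The established analyses of such iterations proceed in stages, the first being to show that the whole sequence approaches the constraint set. This is the purpose of the quasi-shrinking property, and the same stage appears for convex minimization in [9, 18]. Xu and Roshchina [18], for example, prove asymptotic feasibility, then that the distance to the solution set has lower limit zero, and finally that it has limit zero. Recent work on merely monotone upper levels, such as [3], treats different iterations and obtains convergence of weighted averages.

We show that these stages can be replaced by a single passage to the limit. If convergence fails, there are arbitrarily late steps that end away from the solution set and reduce the squared distance to it by at most a vanishing fraction of the stepsize. One inequality shows that any cluster point of these steps is both a fixed point and a solution, which is a contradiction (Lemma 3.4).

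**Remark 1.3 (Ideas taken from earlier work).**

- (i) The algorithm and the theorem are from [12], as are the arguments for Proposition 3.2(i) and Theorem 3.5(ii). For the primal-dual formulation, see also [4].
- (ii) Estimate (9) is Tseng's [17], and Lemma 3.3 is a standard property of paramonotone operators [7, 10]. Both are reproved below.
- (iii) The squared distance to the solution set is a familiar Lyapunov function in hierarchical minimization [5, 9, 16]. Attending to the indices at which such a quantity fails, or nearly fails, to decrease is an idea found in Maingé [11] and Saejung and Yotkaew [15], and, for feasibility, in [18, Lem. 3.3]. The simplification here comes from scaling the tolerance by the stepsize, as in (4), so that the same indices serve both levels.

Section 2 recalls the operator classes that occur in the theorem. Section 3 presents the argument, and Section 4 concludes. The appendices list the textbook facts used and complete the verifications.

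**Notation.** $\mathbb N$ is the set of nonnegative integers, and $\mathcal X$ is a finite-dimensional real Hilbert space. We write $d(\cdot,K)$ for the distance to a set $K$. For a nonempty closed convex $K$, $P_K$ is the metric projection and $\iota_K$ the indicator function. $\Gamma_0(\mathcal X)$ is the class of proper lower semicontinuous convex functions, and $\varphi^*$ and $\partial\varphi$ are the conjugate and the subdifferential of $\varphi$. The closed ball of radius $r$ about the origin is $\overline B(0;r)$. An operator $F$ is *paramonotone over* $K$ if, for all $x,y\in K$, we have $\langle F(x)-F(y),x-y\rangle\ge0$, with equality only when $F(x)=F(y)$.

## 2 Preliminaries

**Definition 2.1 (Classes of quasi-nonexpansive operators [19]).** Let $T:\mathcal X\to\mathcal X$ have a nonempty fixed point set $\operatorname{Fix}(T)$.

- (i) $T$ is *quasi-nonexpansive* if $\|T\xi-z\|\le\|\xi-z\|$ for all $\xi\in\mathcal X$ and $z\in\operatorname{Fix}(T)$. It is *attracting* if, in addition, equality forces $T\xi=\xi$.
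- (ii) $T$ is *strongly attracting* if there is $\eta>0$ such that, for all such $\xi$ and $z$,
$$\|\xi-z\|^2-\|T\xi-z\|^2\ge\eta\|\xi-T\xi\|^2.$$
Such an operator is clearly attracting.
- (iii) A quasi-nonexpansive $T$ is *quasi-shrinking* on a closed convex set $\mathcal C$ that meets $\operatorname{Fix}(T)$ if the function
$$\Delta(\rho):=\inf\{d(\xi,\operatorname{Fix}(T))-d(T\xi,\operatorname{Fix}(T))\mid\xi\in\mathcal C,\ d(\xi,\operatorname{Fix}(T))\ge\rho\}$$
on $[0,\infty)$ vanishes exactly at $\rho=0$. Here $\inf\varnothing=\infty$.

Property (iii) is one of the conclusions of [12, Thm. 3.6], so we shall verify it. It plays no part in our proof of convergence.

Given $T,F:\mathcal X\to\mathcal X$ and $\xi_0\in\mathcal X$, the *hybrid steepest descent method* is the recursion
$$\xi_{n+1}=T\xi_n-\lambda_{n+1}F(T\xi_n).\tag{1}$$
Throughout, the stepsizes $(\lambda_n)_{n\in\mathbb N}\subset[0,\infty)$ satisfy
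$$\text{(H1)}\ \ \lambda_n\to0,\qquad\text{(H2)}\ \ \sum_n\lambda_n=\infty.$$

## 3 Direct Proof of Convergence

### 3.1 Description of the Two Solution Sets

**Assumption 3.1.** In Problems 1.1 and 1.2:

- (a) $\partial(\iota_C+\iota_D\circ L)=\partial\iota_C+L^*\circ\partial\iota_D\circ L$;
- (b) $G$ is monotone and $\kappa_G$-Lipschitzian over $\mathcal H$, with $\kappa_G>0$;
- (c) $\mathfrak G$ is continuous over $\mathcal H$ and paramonotone over $\mathcal V$.

Conditions (a) and (b) are those of [12]. Condition (c) is weaker than its counterpart there, which asks for Lipschitz continuity and paramonotonicity over all of $\mathcal H$.

On $\mathcal H\times\mathcal G$, define
$$A(x,u):=(G(x)+L^*u,\,-Lx),\qquad B(x,u):=\partial\iota_C(x)\times\partial\iota_D^*(u),\qquad\widetilde{\mathfrak G}(x,u):=(\mathfrak G(x),0),$$
and let $Z:=\{\xi\mid0\in A\xi+B\xi\}$. Fix $\alpha\in(0,1]$ and $\gamma>0$ with $\theta:=\gamma(\kappa_G+\|L\|_{\rm op})<1$. The forward-backward-forward operator and its relaxation are
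$$T_{\rm FBF}:=(\mathrm{Id}-\gamma A)\circ(\mathrm{Id}+\gamma B)^{-1}\circ(\mathrm{Id}-\gamma A)+\gamma A,\qquad T^\alpha_{\rm FBF}:=(1-\alpha)\mathrm{Id}+\alpha T_{\rm FBF}.\tag{2}$$

**Proposition 3.2 (Lower-level solutions as fixed points).** *Under Assumption 3.1, the following hold.*

- (i) *$\mathcal V=\{x\mid(\exists u\in\mathcal G)\ (x,u)\in Z\}$. In particular, $Z\neq\varnothing$.*
- (ii) *If a closed convex set $K\subset\mathcal H\times\mathcal G$ meets $Z$, then $P_K\circ T^\alpha_{\rm FBF}$ is continuous and strongly attracting, with fixed point set $Z\cap K$. In particular, $\operatorname{Fix}(T^\alpha_{\rm FBF})=Z$.*

*Proof.* See Appendix B. ∎

**Lemma 3.3 (Test for upper-level solutions).** *Under Assumption 3.1(c), if $x\in\mathcal V$, $q\in\mathcal V^{\langle u\rangle}$, and $\langle\mathfrak G(x),x-q\rangle\le0$, then $x\in\mathcal V^{\langle u\rangle}$.*

*Proof.* Since $q$ is a solution and $\mathfrak G$ is monotone over $\mathcal V$,
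$$0\le\langle\mathfrak G(q),x-q\rangle\le\langle\mathfrak G(x),x-q\rangle\le0.$$
Both products vanish, so $\mathfrak G(x)=\mathfrak G(q)$ by paramonotonicity. Hence $\langle\mathfrak G(x),y-x\rangle=\langle\mathfrak G(q),y-q\rangle\ge0$ for every $y\in\mathcal V$. ∎

### 3.2 Convergence via a Single Subsequence

The next lemma contains the entire asymptotic analysis.

**Lemma 3.4 (Convergence of bounded iterates).** *Let $T,F:\mathcal X\to\mathcal X$ be continuous, with $T$ attracting. Let $\Omega\subset\operatorname{Fix}(T)$ be nonempty and closed, and suppose that*
$$(\forall\xi\in\operatorname{Fix}(T),\ \forall p\in\Omega)\qquad\langle F(\xi),\xi-p\rangle\le0\ \Rightarrow\ \xi\in\Omega.\tag{3}$$
*Then every bounded sequence generated by (1) satisfies $d(\xi_n,\Omega)\to0$.*

*Proof.* Let $p_n$ be a point of $\Omega$ nearest to $\xi_n$. The sequence $(p_n)$ is bounded because $(\xi_n)$ is. Put $a_n:=\|\xi_n-p_n\|^2$ and $v_n:=F(T\xi_n)$.

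Suppose that, for some $\varepsilon>0$, we have $a_n>\varepsilon$ infinitely often. Then for every $k\ge1$ there is an index $n=n_k\ge k$ with
$$a_{n+1}>\max\{\varepsilon,\ a_n-\lambda_{n+1}/k\}.\tag{4}$$
Indeed, if some $k$ had no such index, induction would give $a_n\le\max\{\varepsilon,\ a_k-\frac1k\sum_{j=k+1}^n\lambda_j\}$ for all $n\ge k$. By (H2), this bound is eventually $\varepsilon$.

Squaring $T\xi_n-p_n=(\xi_{n+1}-p_n)+\lambda_{n+1}v_n$ gives
$$\|T\xi_n-p_n\|^2\ge a_{n+1}+2\lambda_{n+1}\langle v_n,\xi_{n+1}-p_n\rangle.$$
Together with (4) and the quasi-nonexpansiveness of $T$, this yields, for $n=n_k$,
$$0\ \le\ \|\xi_n-p_n\|^2-\|T\xi_n-p_n\|^2\ <\ \lambda_{n+1}\Bigl(\frac1k-2\langle v_n,\xi_{n+1}-p_n\rangle\Bigr).\tag{5}$$

Let $k\to\infty$ along a subsequence for which $\xi_{n_k}\to\xi$ and $p_{n_k}\to p\in\Omega$. By continuity and (H1), $v_{n_k}\to F(T\xi)$ and $\xi_{n_k+1}\to T\xi$. Two conclusions follow from (5).

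- Its right side tends to zero, so $\|T\xi-p\|=\|\xi-p\|$. Since $T$ is attracting, $T\xi=\xi$.
- Its last factor is positive, so in the limit $\langle F(\xi),\xi-p\rangle\le0$.

By (3), $\xi\in\Omega$. But then $\varepsilon<a_{n_k+1}\le\|\xi_{n_k+1}-\xi\|^2\to0$, a contradiction. ∎

**Theorem 3.5 (Convergence of the algorithm of [12]).** *Under Assumption 3.1, let $r>0$ be such that*
$$\overline B(0;r)\ \text{contains some}\ (x,u)\in\operatorname{Fix}(T^\alpha_{\rm FBF})\ \text{with}\ x\in\mathcal V^{\langle u\rangle}.\tag{6}$$
*Put $S:=P_{\overline B(0;r)}\circ T^\alpha_{\rm FBF}$. From any $\xi_0\in\mathcal H\times\mathcal G$, generate $\xi_n=(x_n,u_n)$ by*
$$\xi_{n+1}=S\xi_n-\lambda_{n+1}\widetilde{\mathfrak G}(S\xi_n).\tag{7}$$
*Then the following hold.*

- (i) *$S$ is continuous, quasi-nonexpansive, and strongly attracting, with the bounded fixed point set $\operatorname{Fix}(S)=\operatorname{Fix}(T^\alpha_{\rm FBF})\cap\overline B(0;r)$. It is quasi-shrinking on every bounded closed convex set that meets $\operatorname{Fix}(S)$.*
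- (ii) *$(\xi_n)_{n\in\mathbb N}$ is bounded.*
- (iii) *$d(x_n,\mathcal V^{\langle u\rangle})\to0$.*

*Proof.* See Appendix C. ∎

**Remark 3.6 (Relation to the results of [12] and [19]).**

- (i) (Recovery of the original statement). By Proposition 3.2, every point of the nonempty set $\mathcal V^{\langle u\rangle}$ is the first component of a fixed point of $T^\alpha_{\rm FBF}$. The hypothesis $\operatorname{Fix}(T^\alpha_{\rm FBF})\subset\overline B(0;r)$ of [12] therefore implies (6), and it gives $\operatorname{Fix}(S)=\operatorname{Fix}(T^\alpha_{\rm FBF})$. Thus Theorem 3.5 contains all of [12, Thm. 3.6].
- (ii) (Unbounded fixed point sets). For the same reason, (6) holds for every sufficiently large $r$, whether or not $\operatorname{Fix}(T^\alpha_{\rm FBF})$ is bounded. This matters for redundant equality constraints: if $D$ is a singleton and $\ker(L^*)\ne\{0\}$, then $Z$ is invariant under translation by $\{0\}\times\ker(L^*)$ and lies in no ball.
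- (iii) (The algorithm without projection). The proof of Theorem 3.5(iii) applies unchanged with the whole space in place of the ball, provided that $(\xi_n)$ is bounded. This proves [12, Thm. 3.5] as well.
- (iv) (Scope of Lemma 3.4). The theorem [19, Thm. 5] also allows operators $T$ that are discontinuous or not attracting. Lemma 3.4 does not cover these, and the algorithm of [12] does not involve them.

## 4 Conclusions

We have proved the main theorem of [12] without appealing to any convergence theorem for the hybrid steepest descent method. At the indices chosen by (4), inequality (5) gives the lower-level and upper-level conditions together. The argument requires only continuity and paramonotonicity of the upper-level operator, and a ball that contains one upper-level solution together with a lower-level multiplier.

## Appendix A. Known Facts

The proofs use only the following standard results.

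**Fact A.1 (see [1]).** Let $\varphi\in\Gamma_0(\mathcal X)$, let $\gamma>0$, and let $K\subset\mathcal X$ be nonempty, closed, and convex.

- (i) $\varphi^*\in\Gamma_0(\mathcal X)$, and $u\in\partial\varphi(x)\Leftrightarrow x\in\partial\varphi^*(u)$ [1, Cor. 13.38, Cor. 16.30].
- (ii) The subdifferential of a separable sum of functions of class $\Gamma_0$ is the Cartesian product of their subdifferentials [1, Prop. 16.9].
- (iii) $\partial\varphi$ is monotone, and $(\mathrm{Id}+\gamma\partial\varphi)^{-1}$ is everywhere defined, single-valued, and $1$-Lipschitzian [1, Thm. 20.25, Cor. 23.11].
- (iv) $\partial\iota_K(x)=\{u\mid(\forall y\in K)\ \langle u,y-x\rangle\le0\}$ for $x\in K$, and $\partial\iota_K(x)=\varnothing$ otherwise [1, Exm. 16.13].
- (v) $\|w-z\|^2-\|P_Kw-z\|^2\ge\|w-P_Kw\|^2$ for all $w\in\mathcal X$ and $z\in K$ [1, Prop. 4.16].

## Appendix B. Proof of Proposition 3.2

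*Proof of (i).* By Fact A.1(iv), $x\in\mathcal V$ means $-G(x)\in\partial\iota_{\mathfrak C}(x)$. By Assumption 3.1(a), this holds exactly when some $u\in\partial\iota_D(Lx)$ satisfies $-G(x)-L^*u\in\partial\iota_C(x)$. By Fact A.1(i), the condition $u\in\partial\iota_D(Lx)$ is equivalent to $Lx\in\partial\iota_D^*(u)$. The two inclusions together say that $(x,u)\in Z$.

*Proof of (ii).* The operator $A$ is the sum of $(x,u)\mapsto(G(x),0)$ and a skew linear operator of norm $\|L\|_{\rm op}$. Hence $A$ is monotone and $\gamma A$ is $\theta$-Lipschitzian. The operator $B$ is the subdifferential of $(x,u)\mapsto\iota_C(x)+\iota_D^*(u)$. By Fact A.1(i)–(iii), $A+B$ is monotone, and the operators in (2) are well defined and continuous. So is $P_K\circ T^\alpha_{\rm FBF}$.

Fix $\xi\in\mathcal H\times\mathcal G$ and $z\in Z\cap K$, and write
$$y:=(\mathrm{Id}+\gamma B)^{-1}(\xi-\gamma A\xi),\qquad t:=T_{\rm FBF}\,\xi=y-\gamma(Ay-A\xi),$$
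$$w:=(1-\alpha)\xi+\alpha t,\qquad s:=P_Kw.$$
These definitions give
$$\xi-t\in\gamma(A+B)y,\qquad\|t-y\|\le\theta\|\xi-y\|.\tag{8}$$
Since $0\in(A+B)z$, monotonicity gives $\langle\xi-t,y-z\rangle\ge0$. Therefore
$$\|\xi-z\|^2-\|t-z\|^2=\|\xi-y\|^2-\|t-y\|^2+2\langle\xi-t,y-z\rangle\ge(1-\theta^2)\|\xi-y\|^2.\tag{9}$$
Put $c:=\alpha(1-\theta^2)\in(0,1)$. By (9) and the convexity of $\|\cdot\|^2$, we have $\|\xi-z\|^2-\|w-z\|^2\ge c\|\xi-y\|^2$. Adding Fact A.1(v) gives
$$\|\xi-z\|^2-\|s-z\|^2\ \ge\ c\bigl(\|\xi-y\|^2+\|w-s\|^2\bigr)\ \ge\ \frac c5\|\xi-s\|^2.\tag{10}$$
For the last step, (8) gives $\|\xi-w\|\le\|\xi-t\|\le2\|\xi-y\|$. Thus $\|\xi-s\|\le2\|\xi-y\|+\|w-s\|$, and the Cauchy–Schwarz inequality applies.

If $\xi\in Z\cap K$, then (10) with $z=\xi$ gives $s=\xi$. Conversely, if $s=\xi$, then $\xi\in K$, and (10) gives $y=\xi$. By (8), $t=\xi$ and $0\in(A+B)\xi$. The fixed point set is therefore $Z\cap K$, and (10) is the strongly attracting inequality with $\eta=c/5$. The last assertion is the case $K=\mathcal H\times\mathcal G$. ∎

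## Appendix C. Proof of Theorem 3.5

*Proof of (i).* By (6), Proposition 3.2(ii) applies with $K=\overline B(0;r)$. Only the quasi-shrinking property remains.

The set $E:=\operatorname{Fix}(S)$ is closed. The function $g(\xi):=d(\xi,E)-d(S\xi,E)$ is continuous and vanishes on $E$. It is positive at every $\xi\notin E$, since a point $z\in E$ nearest to $\xi$ satisfies $d(S\xi,E)\le\|S\xi-z\|<\|\xi-z\|$. Let $\mathcal C$ be a bounded closed convex set that meets $E$. Then $\Delta(0)=0$. For $\rho>0$, the set $\{\xi\in\mathcal C\mid d(\xi,E)\ge\rho\}$ is compact, so either it is empty or $g$ has a positive minimum on it. Hence $\Delta(\rho)>0$.

*Proof of (ii).* Since $\|S\xi_n\|\le r$, the recursion (7) gives
$$\|\xi_{n+1}\|\le r+\Bigl(\sup_j\lambda_j\Bigr)\max_{\|x\|\le r}\|\mathfrak G(x)\|<\infty.$$

*Proof of (iii).* Let $\Omega:=\{(x,u)\in\operatorname{Fix}(S)\mid x\in\mathcal V^{\langle u\rangle}\}$. This set is nonempty by (6). It is closed because $\mathcal V$ is closed and $S$ and $\mathfrak G$ are continuous.

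Let $\xi=(x,u)\in\operatorname{Fix}(S)$ and $p=(q,u')\in\Omega$. Then $x\in\mathcal V$ by Proposition 3.2, and $\langle\widetilde{\mathfrak G}(\xi),\xi-p\rangle=\langle\mathfrak G(x),x-q\rangle$. Lemma 3.3 thus gives (3) for $(T,F)=(S,\widetilde{\mathfrak G})$. By (i), (ii), and Lemma 3.4,
$$d(x_n,\mathcal V^{\langle u\rangle})\le d(\xi_n,\Omega)\to0.\qquad∎$$
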